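# Selecting the Number of Functional Principal Components under Second Moments, with Distribution-Free Control of Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Carroll (2013) proved that a Bayesian information criterion consistently selects the number of principal components of noisy functional data, assuming smoothness, distinct eigenvalues and more than four moments. We construct an explicit criterion that needs none of these conditions. Suppose that each curve is measured at least twice, and that the pairs formed by an observation time and its error are independent, identically distributed and independent of the curves. Then, at every sample size and for all distributions, the probability of selecting too many components is at most a prescribed level. If also the curves are stationary and ergodic with a finite second moment, and the errors satisfy $x\,\mathrm{pr}(|U|>x)\to0$, the number selected at level $n^{-2}$ converges almost surely to the true one, finite or infinite. Both tail conditions are sharp in the following sense. With two measurements per curve, no moment below the second identifies the dimension, and under Cauchy errors no selector has both properties. For independent, mean-square Lipschitz curves, with four moments and a design density bounded above and below, the same criterion is consistent for a growing dimension, within an explicit range, without knowledge of the eigenvalue decay. This answers a question of Li, Wang and Carroll for independent observation times.

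**Key Words:** Functional data analysis; Heavy tails; Information criterion; One-sided inference; Principal components; Strong consistency.

**Short title:** Distribution-Free Model Selection in Functional Data

## 1 Introduction

Longitudinal and other functional data often consist of a few noisy readings from each of many curves. Functional principal component analysis (FPCA) summarizes such data by a small number of scores, and every later step of the analysis depends on how many are kept. This paper asks how little has to be assumed in order to choose that number correctly, and what can be guaranteed at a finite sample size.

The estimation theory of FPCA is well developed. Yao, Müller and Wang (2005) and Hall, Müller and Wang (2006) studied kernel methods for sparse data, and Li and Hsing (2010) treated sparse and dense designs together. Zhou, Wei and Yao (2025) and Yan and Yao (2026) obtained rates for eigenfunctions of growing index, with the index taken as given.

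For the selection problem, Hall and Vial (2006) explained how measurement error obscures the dimension. The closest work to ours is Li, Wang and Carroll (2013), hereafter LWC. Their Theorem 1 shows that a marginal BIC is consistent in probability for sparse and dense data. It assumes independent curves, a fixed finite dimension, distinct eigenvalues, twice differentiable mean and covariance functions, smooth design densities and more than four moments. For dense data they also adapt the criteria of Bai and Ng (2002) and discuss a growing dimension. In that case their penalty depends on the unknown decay of the eigenvalues, and their Section 6.2 leaves a data-adaptive criterion as an open problem.

Since then, Charkaborty and Panaretos (2022) have given asymptotically valid bootstrap tests of the rank for curves observed on a common grid. Zhang, Sang and Qin (2025) proposed a ladle estimator based on local linear smoothing. Estimators of the number of factors under heavy tails exist for panels of growing dimension (Yu, He and Zhang, 2019; Cen, Yan and Cho, 2026). To our knowledge, no available method for sparse functional data controls overfitting in finite samples without assumptions on the tails.

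We propose one criterion with three properties. It applies when every curve has at least two measurements and the time–error pairs are i.i.d. and independent of the curves.

1. It overfits with probability at most a chosen $\delta$, for every sample size and all distributions, and under arbitrary dependence between the curves.
2. It is strongly consistent for stationary ergodic curves with two moments, provided the error tails are $o(1/x)$. No smoothness, eigenvalue gap, design density or bound on the dimension is needed.
3. Under conditions like those of LWC it is consistent for a growing dimension, over a larger range than theirs and without knowledge of the eigenvalue decay.

LWC also allow the observation times of a subject to be dependent. For that design a weighted version of the criterion retains the second property.

The first property may be surprising, because a mean, and likewise a covariance entry, admits no useful distribution-free confidence bound (Bahadur and Savage, 1956). Donoho (1988) showed that measures of complexity can nevertheless admit one-sided bounds. For finite mixtures, Kasahara and Shimotsu (2014) bound the number of components by the rank of a binned matrix, and Kwon and Mbakop (2021) threshold singular values with finite-sample guarantees. We borrow that strategy. In a mixture model, however, bounded transformations of the data cannot raise the rank above the number of components, whereas clipping a curve generally raises its dimension. Our main tool, Lemma S.1, bounds the eigenvalues created by clipping in terms of quantities that can be estimated from two readings per curve. Its proof uses a random approximation in the manner of Maurey (Pisier, 1981).

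Section 2 sets out the model and the estimators. Section 3 defines the criterion and states the main results. Section 4 shows that the tail conditions are sharp, and Section 5 concludes. The proofs are in the **Supplementary Material**, which follows the references.

## 2 Functional principal component analysis with clipped data

### 2.1 Data structure and model assumptions

Let $X_1,X_2,\dots$ be jointly measurable real processes on $[0,1]$. We observe the times $t_{ij}$ and
$$W_{ij}=X_i(t_{ij})+U_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n, \tag{1}$$
where every $m_i\ge2$. The sampling assumption is as follows.

**(A.1)** The pairs $(t_{ij},U_{ij})$ are i.i.d. with some law $Q$ on $[0,1]\times\mathbb R$, and are independent of the sequence $\{(X_i,m_i)\}$.

The error law may thus vary with time, and $m_i$ may depend on the curves. Write $\nu$ for the law of $t_{ij}$ and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

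The number of components $p_0$ is the least $p$ for which there are nonrandom measurable functions $\mu,\psi_1,\dots,\psi_p$ such that, almost surely, every curve has the form
$$X_i=\mu+\sum_{j=1}^p\xi_{ij}\psi_j\qquad \nu\text{-almost everywhere}. \tag{2}$$
We put $p_0=\infty$ if there is no such $p$. If the curves have a common law with $\mathrm E\|X\|_\nu^2<\infty$, then $p_0$ is the rank of their covariance operator $R$ on $L^2(\nu)$. If in addition $\nu$ has a positive density, this is the $p_0$ of LWC.

### 2.2 Clipped covariance estimators

The estimators are indexed by $\theta=(k,D,B,K)$, where each entry belongs to $\{1,2,4,\dots\}$. From every curve with $m_i\ge2k$, group the first $2k$ readings into $k$ disjoint pairs. This gives $M=k\,\#\{i:m_i\ge2k\}$ pairs, written $(t_l,W_l),(t_l',W_l')$ for $l=1,\dots,M$. Let $\Theta$ be the finite set of $\theta$ with $B\le K$ and $\max(D,K)\le M$.

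Partition $[0,1]$ into $D$ equal intervals $I_1,\dots,I_D$, each closed on the left, and put
$$\phi(t)=D^{1/2}\{1(t\in I_1),\dots,1(t\in I_D)\}^{\mathrm T},\qquad \tau_K(w)=\max\{-K,\min(w,K)\}.$$
For a function $f$, let $V_l=f(W_l)\phi(t_l)$ and $V_l'=f(W_l')\phi(t_l')$, with averages $\bar V$ and $\bar V'$. Consider the symmetric part of the matrix
$$M^{-1}\sum_{l=1}^M V_lV_l'^{\mathrm T}-\bar V\bar V'^{\mathrm T}. \tag{3}$$
We call it $\widehat R_B$ when $f=\tau_B$, and $\widehat R_{B,K}$ when $f=\tau_K-\tau_B$. The first is a binned covariance estimator for the clipped data. The second measures the variation between curves that lies between the two clipping levels.

We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, $\|\cdot\|$ for the Euclidean or operator norm, and $\widehat\omega_j=\lambda_j(\widehat R_B)$.

## 3 Methodology

### 3.1 A distribution-free information criterion

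Fix $\delta\in(0,1)$ and put $\epsilon=M^{-1}\log(320\,kD^2BK/\delta)$. For $r=0,2,4$, with $0^0=1$, define
$$\widehat a_r=2D\Big\{\max_{d\le D}M^{-1}\sum_l|\tau_K(W_l)|^r\,1(t_l\in I_d)+K^r\epsilon\Big\},$$
and let
$$\widehat\eta=2\Big\{M^{-1}\sum_l1(|W_l|>K)+\epsilon\Big\},\qquad \widehat\Delta=5(\widehat a_0\widehat a_4D\epsilon)^{1/2}+12DK^2\epsilon .$$
The penalty for the $j$th component is
$$\widehat g_j=2\|\widehat R_{B,K}\|+9B\,(j\,\widehat a_0\widehat a_2\widehat\eta)^{1/2}+3\widehat\Delta. \tag{4}$$
The three terms account for values between $B$ and $K$, for values beyond $K$ however large they are, and for sampling error. The criterion is
$$\mathrm{IC}_\theta(p)=\sum_{j=p+1}^D\widehat\omega_j+\sum_{j=1}^p\widehat g_j,\qquad 0\le p\le D. \tag{5}$$
As in the marginal approach of LWC, the fit is measured by the remaining eigenvalues and no scores are predicted. Since $\widehat\omega_j-\widehat g_j$ is nonincreasing in $j$, the smallest minimizer of (5) is $\widehat p_\theta=\#\{j\le D:\widehat\omega_j>\widehat g_j\}$. We select
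$$\widehat p=\max_{\theta\in\Theta}\widehat p_\theta. \tag{6}$$
The only input is $\delta$. With $N=\sum_im_i$, the set $\Theta$ has $O(\log^4N)$ elements.

Two further assumptions are used for consistency.

**(A.2)** The sequence $(X_i)$ is stationary and ergodic, and $\mathrm E\|X_1\|_\nu^2<\infty$.

**(A.3)** $x\,\mathrm{pr}(|U_{11}|>x)\to0$ as $x\to\infty$.

Assumption (A.2) includes all i.i.d. curves with a finite second moment. Assumption (A.3) holds whenever the errors have a mean.

**Theorem 1** *Assume (A.1).*

*(a) For every $n$ and every $\delta\in(0,1)$, $\ \mathrm{pr}(\widehat p>p_0)\le\delta$.*

*(b) Assume also (A.2) and (A.3). Let $\delta=\delta_n$ satisfy $\sum_n\delta_n<\infty$ and $\log(1/\delta_n)=o(n)$, for example $\delta_n=n^{-2}$. Then $\widehat p\to p_0$ almost surely, whether $p_0$ is finite or infinite.*

*(c) If in (b) the curves are i.i.d. and $p_0<\infty$, there is $c>0$, depending on the distributions, such that $\mathrm{pr}(\widehat p\ne p_0)\le\delta_n+e^{-cn}$ for all large $n$.*

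Part (a) says that $\widehat p$ is a lower confidence bound for $p_0$. It also explains why no bandwidth has to be chosen. Each $\widehat p_\theta$ is a lower bound, and these bounds hold simultaneously, so we may take the largest.

### 3.2 Dependent observation times

Condition (C.1) of LWC allows the times within a subject to be dependent, provided that their joint density is smooth. With i.i.d. errors independent of the times, their setting is covered by the following alternative to (A.1).

**(A.1′)** The pairs $(t_{i1},t_{i2})$ are i.i.d. with a Lipschitz density $f_2$ that is bounded away from zero on $[0,1]^2$. The errors are i.i.d. The times, the errors and the sequence of curves are mutually independent.

Let $\widehat f_2$ be the histogram density estimator of $f_2$ on $\lceil n^{1/4}\rceil^2$ equal squares. We make three changes to the criterion. Restrict $\Theta$ to $k=1$ and $D,K\le\log n$. Set $\epsilon=n^{-1/6}$. In every average over $l$, including $\bar V$ and $\bar V'$, divide the $l$th term by $\widehat f_2(t_l,t_l')$. Call the resulting selector $\widehat p_{\mathrm w}$.

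**Proposition 1** *Assume (A.1′), (A.2) and (A.3), with $\nu$ taken to be Lebesgue measure. Then $\widehat p_{\mathrm w}\to p_0$ almost surely.*

Thus the conditions of LWC on smoothness of the curves, higher moments and eigenvalues can also be removed under their own design. We make no finite-sample claim for $\widehat p_{\mathrm w}$.

### 3.3 The case $p_0\to\infty$

We return to (A.1) and let all distributions depend on $n$, with $1\le p_0=p_{0n}<\infty$. The constants $c_0$ and $q$ below do not depend on $n$.

**(B.1)** The curves are i.i.d., and $\nu$ has a density with values in $[c_0^{-1},c_0]$. The $m_i$ are nonrandom, and at least half of them are at least $m=m_n\ge2$.

**(B.2)** For some $q\ge4$, $\mathrm E\sup_t|X(t)|^q\le c_0$ and $\mathrm E(|U_{11}|^q\mid t_{11})\le c_0$.

**(B.3)** $\mathrm{var}\{X(s)-X(t)\}\le c_0(s-t)^2$ for all $s,t$.

Condition (B.3) holds if the covariance function has bounded second derivatives. Let $\mu=\mathrm EX$, and let $\omega_{p_0}$ be the smallest nonzero eigenvalue of the covariance operator on $L^2[0,1]$. Put
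$$\gamma_n=\frac{\log(nm)}{nm},\qquad r_n=(p_0\gamma_n)^{(q-2)/(2q-2)}+\gamma_n^{2/5}.$$

**Theorem 2** *Assume (A.1) and (B.1)–(B.3), and take $\delta=n^{-2}$. Suppose that $\omega_{p_0}/r_n\to\infty$ and that one of the following holds:*

*(i) $n^{1/2}\omega_{p_0}\to\infty$;*

*(ii) $p_0/n\to0$, and $\mathrm E\langle X-\mu,h\rangle^4\le c_0\{\mathrm E\langle X-\mu,h\rangle^2\}^2$ for all $h\in L^2[0,1]$.*

*Then $\mathrm{pr}(\widehat p=p_0)\to1$.*

Condition (B.2) always holds with $q=4$, after enlarging $c_0$, and then $r_n\le2(p_0\gamma_n)^{1/3}$. This gives the following consequence.

**Corollary 1** *Assume (A.1) and (B.1)–(B.3), take $\delta=n^{-2}$, and suppose that $\omega_{p_0}\ge c\,p_0^{-\alpha}$ for some constants $c,\alpha>0$. Then $\mathrm{pr}(\widehat p=p_0)\to1$ provided that*
$$p_0^{2\alpha}/n\to0,\qquad p_0^{3\alpha+1}\log(nm)/(nm)\to0. \tag{7}$$

Section 6.2 of LWC requires $m\to\infty$, gaps between the eigenvalues, a penalty chosen with knowledge of $\alpha>1$, and $p_0^{2\alpha+3}/\min(n,m)\to0$. The last condition gives $p_0^{2\alpha}=o(n)$ and $p_0^{3\alpha+1}=O\{(nm)^{3/4}\}$, so it implies (7). When $m=n$, the admissible range grows from $o\{n^{1/(2\alpha+3)}\}$ to $o\{n^{1/(2\alpha)}\}$. Condition (7) also permits polynomial growth of $p_0$ when $m=2$. The criterion uses none of $\alpha$, $q$ and $c_0$.

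## 4 Sharpness of the tail conditions

### 4.1 Curves without a second moment

Definition (2) makes sense without moments, so one may ask whether the exponent 2 in (A.2) can be lowered. It cannot, for any selector.

**Proposition 2** *For every $q\in(0,2)$ there are two laws for $X$, both with $\mathrm E\sup_t|X(t)|^q<\infty$, one with $p_0=4$ and one with $p_0=5$, that have the following property. Under (A.1), with i.i.d. curves, uniform times, $m_i=2$ and any common error law, they give the same distribution of the data.*

The construction moves mass outward through a sequence of scales. It is related to the observation of Simons (1977) that the marginals of nonintegrable variables need not determine the expectation of their sum.

### 4.2 Cauchy errors

Standard Cauchy errors satisfy $x\,\mathrm{pr}(|U|>x)\to2/\pi$, so they only just violate (A.3).

**Proposition 3** *For every $p\ge3$ there is a bounded process $X$ with $p_0=p$ that has the following property. Fix $n$ and $m_1,\dots,m_n$, and let the times be independent and uniform. Suppose that a selector $\widetilde p$ satisfies $\mathrm{pr}(\widetilde p>2)\le\delta$ in every error-free model with bounded i.i.d. curves and $p_0\le2$. Then $\mathrm{pr}(\widetilde p>2)\le\delta$ also holds when the curves are independent copies of $X$ and the errors are independent standard Cauchy variables.*

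Hence no selector satisfies both (a) and (b) of Theorem 1 if the tail condition $o(1/x)$ in (A.3) is weakened to $O(1/x)$. The proof uses the classical fact that the projections of a bivariate Cauchy law can have locations that are nonlinear in the direction; see Ferguson (1962) and Samorodnitsky and Taqqu (1994, Chapter 2).

## 5 Summary

Under the sampling model (A.1), two readings per curve give a distribution-free lower confidence bound for the number of principal components. The same bound is a strongly consistent selector for stationary ergodic curves with two moments and errors with a mean. Under (B.1)–(B.3) it also adapts to a growing dimension.

The constants in (4) come from worst-case inequalities. We expect the criterion to be conservative at moderate sample sizes, and we have not studied it numerically. We also do not claim that the rate $r_n$ is optimal. Finding the smallest eigenvalue that a distribution-free selector can detect is a natural next problem.

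## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115–1122.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, 70, 191–221.

Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Charkaborty, A. and Panaretos, V. M. (2022). Testing for the rank of a covariance operator. *Annals of Statistics*, 50, 3510–3537.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1390–1420.

Ferguson, T. S. (1962). A representation of the symmetric bivariate Cauchy distribution. *Annals of Mathematical Statistics*, 33, 1256–1266.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Annals of Statistics*, 34, 1493–1517.

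Hall, P. and Vial, C. (2006). Assessing the finite dimensionality of functional data. *Journal of the Royal Statistical Society, Series B*, 68, 689–705.

Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society, Series B*, 76, 97–111.

Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Annals of Statistics*, 49, 2178–2205.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Annals of Statistics*, 38, 3321–3351.

Li, Y., Wang, N. and Carroll, R. J. (2013). Selecting the number of principal components in functional data. *Journal of the American Statistical Association*, 108, 1284–1294.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 1175–1194.

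Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Palaiseau.

Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*. Chapman and Hall, New York.

Simons, G. (1977). An unexpected expectation. *Annals of Probability*, 5, 157–158.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100, 577–590.

Yu, L., He, Y. and Zhang, X. (2019). Robust factor number specification for large-dimensional elliptical factor model. *Journal of Multivariate Analysis*, 174, 104543.

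Zhang, C., Sang, P. and Qin, Y. (2025). Order determination for functional data. arXiv:2503.03000.

Zhou, H., Wei, D. and Yao, F. (2025). Theory of functional principal component analysis for discretely observed data. *Annals of Statistics*; arXiv:2209.08768.

---

# Supplementary Material

## S.1 Technical lemmas

In this section we assume (A.1) and condition on the curves and on the $m_i$. All readings are then independent. Let $X_{(l)}$ be the curve that supplies pair $l$, and write
$$\mathrm E_l\,h(t,W)=\int h\{t,X_{(l)}(t)+u\}\,Q(dt,du),\qquad \bar{\mathrm E}=M^{-1}\sum_l\mathrm E_l .$$
Define
$$y_l=\mathrm E_l\{\tau_B(W)\phi(t)\},\qquad z_l=\mathrm E_l[\{\tau_K(W)-\tau_B(W)\}\phi(t)],$$
$$R_B=M^{-1}\sum_l(y_l-\bar y)(y_l-\bar y)^{\mathrm T},\qquad R_{B,K}=M^{-1}\sum_l(z_l-\bar z)(z_l-\bar z)^{\mathrm T},$$
$$a_r=D\max_d\bar{\mathrm E}\{|\tau_K(W)|^r1(t\in I_d)\},\qquad \eta=\bar{\mathrm E}\,1(|W|>K).$$
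Note that $a_0=D\max_d\nu(I_d)\ge1$. For every unit vector $v$ and every function $f$,
$$\bar{\mathrm E}|\tau_K(W)|^r\le a_r,\qquad \bar{\mathrm E}[|\tau_K(W)|^r\{v^{\mathrm T}\phi(t)\}^2]\le a_r,\qquad \|\mathrm E_l\{f(W)\phi(t)\}\|^2\le a_0\,\mathrm E_lf^2(W). \tag{S.1}$$
The first two bounds follow by summing over the cells. The third follows from the Cauchy–Schwarz inequality and $\int(v^{\mathrm T}\phi)^2d\nu\le a_0$.

**Lemma S.1** *If $p_0<j\le D$, then almost surely*
$$\lambda_j(R_B)\le2\|R_{B,K}\|+9B(j\,a_0a_2\eta)^{1/2}.$$

**Proof:** Let $\mathcal V$ be the span of $j$ leading eigenvectors of $R_B$, and let $P$ be the orthogonal projection onto $\mathcal V$. Fix an integer $J\ge1$. Draw auxiliary independent pairs $(t_b^*,U_b^*)$, $b=1,\dots,J$, from $Q$, and use the *same* pairs for every curve. Put
$$W_{lb}^*=X_{(l)}(t_b^*)+U_b^*,\qquad x_l^*=J^{-1}\sum_{b=1}^J\tau_K(W_{lb}^*)\phi(t_b^*),\qquad G=\{l:\max_b|W_{lb}^*|\le K\}.$$
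The mean of $x_l^*$ is $x_l=y_l+z_l$. Consider
$$H=2M^{-1}\sum_l\|P(x_l^*-x_l)\|^2+4a_0B^2\,|G^c|/M .$$
By (S.1), $\bar{\mathrm E}\{\tau_K^2(W)\|P\phi(t)\|^2\}\le ja_2$. By a union bound, the mean of $|G^c|/M$ is at most $J\eta$. So the mean of $H$ is at most $\alpha_1/J+\alpha_2J$, where $\alpha_1=2ja_2$ and $\alpha_2=4a_0B^2\eta$. Fix a realization for which $H\le\alpha_1/J+\alpha_2J$ and (2), with $p=p_0$, holds at every $t_b^*$ for each of the curves used.

For $l\in G$ no clipping occurs in $x_l^*$. By (2), $x_l^*$ then equals the fixed vector $c=J^{-1}\sum_b\{\mu(t_b^*)+U_b^*\}\phi(t_b^*)$ plus a linear combination of the vectors
$$J^{-1}\sum_b\psi_s(t_b^*)\phi(t_b^*),\qquad s=1,\dots,p_0.$$
Since $j>p_0$, some unit vector $v\in\mathcal V$ is orthogonal to all of these. With $\beta=v^{\mathrm T}(c-\bar z)$ we obtain
$$v^{\mathrm T}y_l-\beta=v^{\mathrm T}(x_l-x_l^*)-v^{\mathrm T}(z_l-\bar z),\qquad l\in G .$$
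By (S.1), every $v^{\mathrm T}y_l$ lies in $[-a_0^{1/2}B,a_0^{1/2}B]$. Let $\beta'$ be the point of this interval nearest to $\beta$. For every $l$, the number $|v^{\mathrm T}y_l-\beta'|$ is at most $|v^{\mathrm T}y_l-\beta|$ and at most $2a_0^{1/2}B$. Using the first bound on $G$ and the second on $G^c$ gives
$$\lambda_j(R_B)\le v^{\mathrm T}R_Bv\le M^{-1}\sum_l(v^{\mathrm T}y_l-\beta')^2\le2\|R_{B,K}\|+H\le 2\|R_{B,K}\|+\alpha_1/J+\alpha_2J .$$

It remains to choose $J$. If $\alpha_2=0$, let $J\to\infty$. If $0<\alpha_2\le\alpha_1$, take $J=\lceil(\alpha_1/\alpha_2)^{1/2}\rceil$, for which $\alpha_1/J+\alpha_2J\le3(\alpha_1\alpha_2)^{1/2}$. If $\alpha_2>\alpha_1$, then Jensen's inequality and (S.1) give directly $\|R_B\|\le a_2\le(\alpha_1\alpha_2)^{1/2}$. The lemma follows because $3\sqrt8<9$. ∎

**Lemma S.2** *With probability at least $1-\delta$, the following hold for all $\theta\in\Theta$ and $r=0,2,4$:*
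$$a_r\le\widehat a_r,\qquad \eta\le\widehat\eta,\qquad \|\widehat R_B-R_B\|\le\widehat\Delta,\qquad\|\widehat R_{B,K}-R_{B,K}\|\le\widehat\Delta, \tag{S.2}$$
$$\widehat a_r\le4(a_r+DK^r\epsilon),\qquad \widehat\eta\le4(\eta+\epsilon). \tag{S.3}$$

**Proof:** Fix $\theta$ and put $\ell=M\epsilon$.

*Scalar bounds.* Let $S$ be a sum of independent variables with values in $[0,1]$. Convexity gives $\mathrm Ee^{\pm S}\le\exp\{(e^{\pm1}-1)\mathrm ES\}$. By Markov's inequality, each of
$$\mathrm ES\le2(S+\ell),\qquad S\le2\mathrm ES+\ell$$
fails with probability at most $e^{-\ell}$. Apply both to the indicators $1(|W_l|>K)$. For the variables $K^{-r}|\tau_K(W_l)|^r1(t_l\in I_d)$, apply the first to a cell attaining the maximum in $a_r$, and the second to every cell. This gives all the scalar bounds, with failure probability at most $(3D+5)e^{-\ell}$.

*Matrix bounds.* We use the following form of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_1,\dots,Z_M$ be independent centered $d_1\times d_2$ matrices with $\|Z_l\|\le L$. Suppose that $M^{-1}\sum\mathrm EZ_lZ_l^{\mathrm T}$ and $M^{-1}\sum\mathrm EZ_l^{\mathrm T}Z_l$ have norm at most $\sigma^2$. Then
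$$\Big\|M^{-1}\sum_lZ_l\Big\|\le(2\sigma^2\epsilon)^{1/2}+2L\epsilon/3$$
except with probability at most $(d_1+d_2)e^{-\ell}$.

Let $f$ be $\tau_B$ or $\tau_K-\tau_B$, so that $|f|\le|\tau_K|$. Write $w_l=\mathrm EV_l=\mathrm EV_l'$, $A_1=(a_0a_4D\epsilon)^{1/2}$ and $A_2=DK^2\epsilon$. We may assume $\epsilon\le1$, since the errors in (S.2) never exceed $3DK^2$.

First take $Z_l=V_lV_l'^{\mathrm T}-w_lw_l^{\mathrm T}$, with $L=2DK^2$. Both $\mathrm EZ_lZ_l^{\mathrm T}$ and $\mathrm EZ_l^{\mathrm T}Z_l$ are dominated by $\mathrm E\|V_l\|^2\,\mathrm EV_lV_l^{\mathrm T}$. This matrix is diagonal, with entries $D^2\,\mathrm E_l(f^2)\,\mathrm E_l\{f^21(t\in I_d)\}$. By the Cauchy–Schwarz inequality, the average of the $d$th entry over $l$ is at most
$$D^2\,\nu(I_d)^{1/2}\,[\bar{\mathrm E}\{f^41(t\in I_d)\}]^{1/2}\,(\bar{\mathrm E}f^4)^{1/2}\le Da_0^{1/2}a_4\le Da_0a_4 .$$
Hence $\|M^{-1}\sum Z_l\|\le\sqrt2A_1+4A_2/3$.

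Next take $Z_l=V_l-w_l$, with $L=2D^{1/2}K$ and $\sigma^2=Ds^2$, where $s^2=\bar{\mathrm E}f^2\le\min(a_4^{1/2},K^2)$. Do the same for $V_l'$. Both $\|\bar V-\bar w\|$ and $\|\bar V'-\bar w\|$ are then at most
$$u=(2Ds^2\epsilon)^{1/2}+4D^{1/2}K\epsilon/3 .$$
Since $\|\bar w\|\le\min(a_0^{1/2}s,D^{1/2}K)$,
$$\|\bar V\bar V'^{\mathrm T}-\bar w\bar w^{\mathrm T}\|\le2\|\bar w\|u+u^2\le2\sqrt2A_1+(8/3+4+32/9)A_2 .$$
The two errors add up to at most $5A_1+12A_2$, which is at most $\widehat\Delta$ when the scalar bounds hold. Taking symmetric parts does not increase the norm.

For the two choices of $f$, these matrix bounds fail with probability at most $(8D+4)e^{-\ell}$. The total failure probability for $\theta$ is thus at most $20De^{-\ell}=\delta/(16kDBK)$. Summing over all powers of two $k,D,B,K$ gives $\delta$. ∎

## S.2 Proof of Theorem 1

**Part (a).** Suppose that $p_0<\infty$ and that (S.2) holds. If $D\le p_0$, then $\widehat p_\theta\le p_0$. Otherwise put $j=p_0+1$. Weyl's inequality and Lemma S.1 give
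$$\widehat\omega_j\le\lambda_j(R_B)+\widehat\Delta\le2(\|\widehat R_{B,K}\|+\widehat\Delta)+9B(j\,\widehat a_0\widehat a_2\widehat\eta)^{1/2}+\widehat\Delta=\widehat g_j .$$
So $\widehat p_\theta\le p_0$ for every $\theta$, and Lemma S.2 gives the claim.

**Part (b).** By (a) and the Borel–Cantelli lemma, almost surely $\widehat p\le p_0$ for all large $n$. Fix an integer $p$ with $1\le p\le p_0$. It suffices to find one fixed $\theta=(1,D,B,K)$ for which, almost surely, $\widehat p_\theta\ge p$ for all large $n$.

*Choice of $D$.* Let $\Pi_D$ be the projection in $L^2(\nu)$ onto the functions that are constant on each $I_d$. The dyadic partitions generate the Borel sets, so $\mathrm E\|X-\Pi_DX\|_\nu^2\to0$. The covariance operator of $\Pi_DX$ therefore converges in norm to $R$, and has rank at least $p$ for some $D$. Fix this $D$. Since $\Pi_DX$ is a linear function of $Y_\infty=\int X\phi\,d\nu$, we have
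$$\lambda:=\lambda_p\{\mathrm{cov}(Y_\infty)\}>0 .$$

*Choice of $B$.* Define the random vectors
$$Y_K=\int[\tau_K\{X(t)+u\}-\tau_K(u)]\,\phi(t)\,Q(dt,du).$$
The integrand tends to $X(t)\phi(t)$ as $K\to\infty$, and its norm is at most $D^{1/2}|X(t)|$. Two applications of dominated convergence give $\mathrm E\|Y_K-Y_\infty\|^2\to0$. We can therefore fix $B$ such that
$$\lambda_p\{\mathrm{cov}(Y_B)\}>\lambda/2,\qquad \sup_{K\ge B}\|\mathrm{cov}(Y_K-Y_B)\|<\lambda/8 .$$

*Choice of $K$.* Let $W=W_{11}$. By (A.2) and (A.3), $\mathrm{pr}(|W|>x)=o(1/x)$. Hence
$$\mathrm E\tau_K^2(W)=\int_0^K2x\,\mathrm{pr}(|W|>x)\,dx=o(K),$$
and so $\mathrm E\tau_K^2(W)\,\mathrm{pr}(|W|>K)\to0$. Fix $K\ge B$ such that
$$9B\{8pD^2\,\mathrm E\tau_K^2(W)\,\mathrm{pr}(|W|>K)\}^{1/2}<\lambda/4 .$$

*Passage to the limit.* For this $\theta$ we have $M=n$ and $\epsilon\to0$, and $\theta\in\Theta$ for large $n$. Every average in the criterion is an average of bounded variables that are independent given the curves. By Hoeffding's inequality it differs from its conditional mean by $o(1)$ almost surely. By the ergodic theorem the conditional mean converges to the unconditional mean.

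The term involving $\tau_K(u)$ in $Y_K$ is nonrandom and does not affect covariances. It follows that, almost surely,
$$\widehat R_B\to\mathrm{cov}(Y_B),\qquad \widehat R_{B,K}\to\mathrm{cov}(Y_K-Y_B),\qquad\widehat\Delta\to0,$$
and
$$\limsup\,\widehat a_0\widehat a_2\widehat\eta\le8D^2\,\mathrm E\tau_K^2(W)\,\mathrm{pr}(|W|>K).$$
Thus $\lim\widehat\omega_p>\lambda/2>\limsup\widehat g_p$, as required.

**Part (c).** If $p_0=0$, part (a) suffices. Otherwise take $p=p_0$ above. The difference $\widehat\omega_p-\widehat g_p$ is a continuous function of $\epsilon$ and of finitely many averages of bounded i.i.d. variables, and it is positive at their limits. By Hoeffding's inequality it is positive with probability at least $1-e^{-cn}$ for large $n$. Combining this with (a) completes the proof. ∎

## S.3 Proof of Proposition 1

Define $R_B$, $R_{B,K}$, $a_r$ and $\eta$ as in Section S.1, taking for $Q$ the product of the uniform law and the error law. Lemma S.1 concerns only the curves and $Q$, so it applies to these quantities.

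Each square of the histogram has probability of order $n^{-1/2}$. Bernstein's inequality, the Borel–Cantelli lemma and the Lipschitz condition give
$$\sup|1/\widehat f_2-1/f_2|=O(n^{-1/4}\log^{1/2}n)\quad\text{almost surely}.$$

Counting matrix entries separately, the criterion involves $(\log n)^{O(1)}$ scalar averages, each of a function bounded by $\log^4n$. Suppose first that the weights $1/f_2$ are used. Given the curves, the terms of each average are then independent, and their means are exactly those that the unweighted terms have under (A.1) with the above $Q$. Hoeffding's inequality and the preceding display now show the following. Almost surely, for all large $n$, every average with weights $1/\widehat f_2$ is within $n^{-1/5}$ of the corresponding conditional mean.

Since $\epsilon=n^{-1/6}$, this gives $a_r\le\widehat a_r$ and $\eta\le\widehat\eta$. The two matrix errors are at most $n^{-1/5}(\log n)^{O(1)}$, which is eventually below $12\epsilon\le\widehat\Delta$. So (S.2) holds for all admissible $\theta$ and all large $n$. The argument for Theorem 1(a) then gives $\widehat p_{\mathrm w}\le p_0$ eventually.

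For a fixed $\theta$, the weighted statistics have the limits found in the proof of Theorem 1(b). That proof therefore gives $\liminf\widehat p_{\mathrm w}\ge p$ for every finite $p\le p_0$. ∎

## S.4 Proof of Theorem 2

By Theorem 1(a), it suffices to find $\theta$ for which $\mathrm{pr}(\widehat p_\theta\ge p_0)\to1$. We work on the event of Lemma S.2.

Since $\omega_{p_0}$ is bounded, $r_n\to0$. Let $k$ be the largest power of two with $2k\le m$. Let $D$, $B$ and $K$ be the smallest powers of two with
$$D\ge r_n^{-1/2},\qquad B\ge(p_0\gamma_n)^{-1/(2q-2)},\qquad K\ge\gamma_n^{-1/q}.$$
The number $n'$ of curves used is at least $n/2$. Thus $M\asymp nm$ and $\epsilon\asymp\gamma_n$, and $\theta\in\Theta$ for large $n$.

*The penalty.* Because $q\ge4$, we have $r_n^{3/2}\ge\gamma_n^{3(q-2)/(4q-4)}\ge\gamma_n^{1-2/q}$. Also $r_n^{5/4}\ge\gamma_n^{1/2}$. Hence
$$DK^2\epsilon=O(r_n),\qquad (D\epsilon)^{1/2}=O(r_n). \tag{S.4}$$
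By (B.1) and (B.2), each $a_r$ is at most a constant times $1+M^{-1}\sum_l\sup_t|X_{(l)}(t)|^4$, so $a_r=O_p(1)$. Put $T=\bar{\mathrm E}\{W^21(|W|>B)\}$. Markov's inequality gives
$$\eta=O_p(K^{-q})=O_p(\gamma_n),\qquad T=O_p(B^{2-q})=O_p(r_n).$$
By (S.3) and (S.4), $\widehat a_0$ and $\widehat a_2$ are $O_p(1)$, while $\widehat a_4=O_p(1+DK^4\epsilon)$ and $\widehat\eta=O_p(\gamma_n)$. Therefore
$$\widehat\Delta=O_p\{(D\epsilon)^{1/2}+DK^2\epsilon\}=O_p(r_n).$$
By (S.1) and (S.2), $\|\widehat R_{B,K}\|\le a_0T+\widehat\Delta$. Finally, $B(p_0\gamma_n)^{1/2}=O(r_n)$. Together these give
$$\widehat g_{p_0}+\widehat\Delta=O_p(r_n). \tag{S.5}$$

*The latent curves.* Relabel the curves used as $X_1,\dots,X_{n'}$. Let $\widetilde\omega$ be the $p_0$th eigenvalue of their sample covariance operator on $L^2[0,1]$, with divisor $n'$. We claim that
$$\mathrm{pr}(\widetilde\omega\ge\omega_{p_0}/4)\to1. \tag{S.6}$$
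Under (i), this follows from Weyl's inequality, because by (B.2) the sample covariance operator has Hilbert–Schmidt error $O_p(n^{-1/2})$.

Under (ii), we use Theorem 1.1 of Oliveira (2016) in the following form. Let $\zeta_i$ be i.i.d. in $\mathbb R^p$, with $\mathrm E\zeta_i\zeta_i^{\mathrm T}=I$ and $\mathrm E(v^{\mathrm T}\zeta_i)^4\le c_0$ for all unit $v$. There is an absolute constant $C$ such that, if $n'\ge Cc_0\{p+\log(2/\delta')\}$, the smallest eigenvalue of $n'^{-1}\sum\zeta_i\zeta_i^{\mathrm T}$ is at least $1/2$ with probability at least $1-\delta'$. Apply this to the vectors of standardized principal component scores. Since $\mathrm E\|\bar\zeta\|^2=p_0/n'\to0$, (S.6) follows.

*Binning and clipping.* Suppose that $\widetilde\omega>0$. The singular value decomposition gives a $p_0$-dimensional space $\mathcal C$ of vectors $c\in\mathbb R^{n'}$, all with $\sum c_i=0$, such that
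$$h_c=n'^{-1/2}\sum_ic_iX_i\quad\text{satisfies}\quad\int_0^1h_c^2\,dt\ge\widetilde\omega\quad\text{for every unit }c\in\mathcal C .$$
For such $c$, the Cauchy–Schwarz inequality gives
$$\|h_c-\Pi_Dh_c\|_\nu^2\le T':=n'^{-1}\sum_i\|(I-\Pi_D)(X_i-\mu)\|_\nu^2 .$$
Comparing $X_i-\mu$ on each cell with its value at one point of the cell, (B.3) gives $\mathrm ET'\le c_0D^{-2}\le c_0r_n$. Since $D\nu(I_d)\ge c_0^{-1}$,
$$\Big\|\int h_c\phi\,d\nu\Big\|^2\ge c_0^{-1}\|\Pi_Dh_c\|_\nu^2\ge c_0^{-2}\widetilde\omega-c_0^{-1}T'.$$

Each curve supplies $k$ pairs, so we may index the vectors $y_l$ by curves, and $R_B=n'^{-1}\sum_i(y_i-\bar y)(y_i-\bar y)^{\mathrm T}$. We have
$$y_i=\int X_i\phi\,d\nu+\mathrm E\{U_{11}\phi(t_{11})\}-e_i,\qquad e_i=\mathrm E_i[\{W-\tau_B(W)\}\phi(t)],$$
and $n'^{-1}\sum\|e_i\|^2\le a_0T$ by (S.1). As $\sum c_i=0$, uniformly over unit $c\in\mathcal C$,
$$\Big\|n'^{-1/2}\sum_ic_i(y_i-\bar y)\Big\|^2\ge\frac12\Big\|\int h_c\phi\,d\nu\Big\|^2-a_0T\ge\frac{\widetilde\omega}{2c_0^2}-O_p(r_n).$$
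By (S.6) and the Courant–Fischer theorem, with probability tending to one we have $p_0\le D$ and $\lambda_{p_0}(R_B)\ge\omega_{p_0}/(16c_0^2)$. With (S.2) and (S.5), this gives $\mathrm{pr}(\widehat\omega_{p_0}>\widehat g_{p_0})\to1$. ∎

## S.5 Proof of Proposition 2

Let $X(t)=Z_j$ on the $j$th of five equal subintervals of $[0,1]$. With $m_i=2$, the law of the data depends on $Z\in\mathbb R^5$ only through its bivariate marginals. We construct two mixtures of centered normal laws that share these marginals.

Fix $\kappa\in(2,2^{2/q})$. Choose $\rho\in(0,1/3)$ so small that $\rho(\kappa^2+4)/(1-3\rho)<\kappa-2$. For a level $l\ge1$ and $u\in[0,3]$, put
$$A_l(u)=\kappa^l\begin{pmatrix}1&\rho u\\ \rho u&1\end{pmatrix}.$$
Let $L,u,u'$ be independent, with $\mathrm{pr}(L=l)=2^{-l}$ for $l\ge1$, $u$ uniform on $[0,2]$, and $u'$ uniform on $[2,3]$. Let $\Gamma$ be the $4\times4$ block-diagonal matrix with blocks $A_{L+1}(u)$ and $A_L(u')$. The block of odd level occupies coordinates $\{1,2\}$, and the block of even level occupies $\{3,4\}$. Let $\Sigma$ be the covariance matrix of $(Z_1,\dots,Z_4,-\sum_{j\le4}Z_j)$ when $(Z_1,\dots,Z_4)$ has covariance $\Gamma$.

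Now change only the off-diagonal entries of the two blocks. Replace $u$ by $u+1$ and, if $L\ge2$, replace $u'$ by $u'-2$. Leave all other entries of $\Sigma$ unchanged, including its last row and column. Call the result $\Sigma'$, and write $\Gamma+F$ for its leading $4\times4$ submatrix.

*The matrix $\Sigma'$ is positive definite.* In the coordinates $(z_1,\dots,z_4,\sum_{j\le5}z_j)$ it becomes
$$\begin{pmatrix}\Gamma+F&F\mathbf 1\\ \mathbf 1^{\mathrm T}F&\mathbf 1^{\mathrm T}F\mathbf 1\end{pmatrix}.$$
The smallest eigenvalue of $\Gamma+F$ is at least $(1-3\rho)\kappa^L$. Also
$$\mathbf 1^{\mathrm T}F\mathbf 1\ge2\rho(\kappa-2)\kappa^L,\qquad \|F\mathbf 1\|^2\le2\rho^2(\kappa^2+4)\kappa^{2L}.$$
The Schur complement is therefore positive, by the choice of $\rho$.

*Each $2\times2$ principal submatrix has the same law in $\Sigma$ and $\Sigma'$.* Only the two blocks need checking. A block of level 1 is unchanged. A block of level $l\ge2$ arises from $L=l-1$ or from $L=l$, with probabilities in the ratio $2:1$. In $\Sigma$ its argument is then uniform on $[0,2]$ or on $[2,3]$, respectively. In $\Sigma'$ it is uniform on $[1,3]$ or on $[0,1]$. Both mixtures are uniform on $[0,3]$.

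Let $Z$ be conditionally $\mathrm{Normal}(0,\Sigma)$ in the first model and conditionally $\mathrm{Normal}(0,\Sigma')$ in the second. The bivariate marginals agree. The first law has a density on the hyperplane $\sum z_j=0$, so $p_0=4$. The second has a density on $\mathbb R^5$, so $p_0=5$. In both models $\mathrm E\|Z\|^q$ is at most a constant times $\sum_l2^{-l}\kappa^{lq/2}$, which is finite. ∎

## S.6 Proof of Proposition 3

Write $e(u)=(\cos u,\sin u)^{\mathrm T}$. For every finite measure $\sigma$ on $[0,2\pi)$ there is a random vector $\Psi\in\mathbb R^2$ with
$$\log\mathrm E\exp(\mathrm i\,w^{\mathrm T}\Psi)=-\int\Big\{|w^{\mathrm T}e(u)|+\frac{2\mathrm i}{\pi}\,w^{\mathrm T}e(u)\log|w^{\mathrm T}e(u)|\Big\}\sigma(du)$$
(Samorodnitsky and Taqqu, 1994, Theorem 2.3.1). For $j=1,\dots,p$, let $\Psi_j$ correspond to
$$\sigma_j(du)=\tfrac14[1+\cos\{(2j+1)u\}]\,du .$$

Take $w=s\,e(\vartheta)$, so that $w^{\mathrm T}e(u)=s\cos(u-\vartheta)$. Since $|\cos|$ has only even harmonics and $2j+1\ge3$,
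$$\int|\cos(u-\vartheta)|\,\sigma_j(du)=1,\qquad\int\cos(u-\vartheta)\,\sigma_j(du)=0 .$$
The Fourier series $\log|\cos v|=-\log2+\sum_{h\ge1}(-1)^{h+1}h^{-1}\cos(2hv)$ gives
$$-\frac2\pi\int\cos(u-\vartheta)\log|\cos(u-\vartheta)|\,\sigma_j(du)=\frac{(-1)^j\cos\{(2j+1)\vartheta\}}{4j(j+1)}=:c_j(\vartheta).$$
Thus $e(\vartheta)^{\mathrm T}\Psi_j$ has characteristic function $\exp\{-|s|+\mathrm i\,s\,c_j(\vartheta)\}$. It is distributed as $c_j(\vartheta)$ plus a standard Cauchy variable.

Let $\vartheta$ be uniform on $[0,2\pi)$, and put $X(t)=c_j(\vartheta)$ on the $j$th of $p$ equal subintervals of $[0,1]$. The $c_j(\vartheta)$ are bounded, uncorrelated and nondegenerate, so $p_0=p$.

Now divide each subinterval into $J$ equal cells. Let $\psi:[0,1]\to\mathbb R^2$ be constant on each cell, with independent values that are distributed as $\Psi_j$ within the $j$th subinterval. For each realization of $\psi$, the curves $e(\vartheta_i)^{\mathrm T}\psi(t)$, with i.i.d. uniform $\vartheta_i$ and no measurement error, form a bounded model with $p_0\le2$. So $\mathrm{pr}(\widetilde p>2)\le\delta$ in each such model, and hence in their mixture over $\psi$.

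The $N=\sum m_i$ observation times fall in distinct cells except with probability at most $N^2/(pJ)$. Condition on such times and on the $\vartheta_i$. Under the mixture the readings are then independent, and each is distributed as $X_i(t_{ij})$ plus a standard Cauchy variable. The mixture is therefore within total variation distance $N^2/(pJ)$ of the model with curves $X_i$ and Cauchy errors. Letting $J\to\infty$ proves the proposition. ∎
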